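# The Computational Price of Honest Inference in Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for first-stage Q-learning coefficients must allow for the nonsmooth maximization at the second stage. The adaptive interval of Laber et al. (2011) and the confidence sets of Robins (2004) do so by solving nonconvex programs. We show that when the number $p$ of tailoring variables grows, no efficient method can replace such a search without losing coverage or precision.

Let $\delta=\sqrt{p/n}$, and let $\tau$ be the fraction of patients whose second-stage effect is at most $\delta$ in size. Under the learning with errors assumption, every honest polynomial-time interval has length at least $n^{-1/2}+\delta\tau$, up to a factor $p^{o(1)}$. This holds at each covariate distribution in a broad class, including independent binary and Gaussian covariates. Under a margin condition, the bound is attained by an eigenvalue-based interval that is valid in finite samples. Exhaustive search gives honest intervals that are shorter by as much as $p^{1/2-o(1)}$. When the second treatment has no effect, the unavoidable inflation is $p^{1/4+o(1)}$. This proves a computational form of the conjecture of Laber et al. that conservatism at this law cannot be removed.

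## 1 Introduction

A dynamic treatment regime recommends a treatment at each stage of care from the information collected so far. Regimes are often estimated by Q-learning from sequentially randomized trials. A central question in such a trial is whether one initial treatment is better than another when each is followed by the best later treatment.

The answer involves a maximum over later treatments. The first-stage coefficients are therefore nonsmooth functionals, and they have no regular estimators when those treatments are tied (Robins 2004; Hirano and Porter 2012). Laber et al. (2011) obtain valid intervals by taking the supremum of the nonsmooth term over local perturbations. This supremum is a nonconvex program, which they approximate by random search. They leave Robins' proposals unimplemented for computational reasons, and call for approximate algorithms. They also conjecture that their interval's conservatism when there is no second-stage effect cannot be reduced without harm elsewhere.

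These issues lead to one question: can an interval be valid, short and fast to compute? We show that in general it cannot, and we determine how long a valid and fast interval must be. The table gives lengths in units of $n^{-1/2}$, up to factors $p^{o(1)}$. Its last column is an upper bound for the first-stage treatment effect when the first treatment does not alter the covariate distribution.

| Second-stage effect | Optimal in polynomial time | Attained by exhaustive search |
|---|---|---|
| Zero for everyone | $p^{1/4}$ | $1+p^{3/4}/\sqrt n$ |
| Near zero for a fixed fraction of patients | $p^{1/2}$ | $1+p/\sqrt n$ |
| Continuously distributed through zero | $1+p/\sqrt n$ | $1+p^{5/4}/n^{3/4}$ |

In the first two rows, no polynomial sample size removes the inflation. The last row shows that a gap can occur even without ties.

Fast alternatives to the adaptive interval include thresholding and penalization (Chakraborty et al. 2010; Song et al. 2015), the $m$-out-of-$n$ bootstrap (Chakraborty et al. 2013), and online estimation of the optimal value (Luedtke and van der Laan 2016). High-dimensional Q-learning is treated by Zhu et al. (2019) and Cheng et al. (2026). These works establish validity under their own conditions. Our lower bound limits what any fast method can achieve uniformly.

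Computational barriers to adaptive inference were recently found for sparse linear functionals (Xie and Huang 2026) and, in the statistical query model, for robust confidence sets (Diakonikolas et al. 2026). The need to certify a distributional property before using it also underlies testable learning (Rubinfeld and Vasilyan 2023).

The closest technical work derives hardness of agnostic learning with Gaussian covariates from lattice problems (Diakonikolas, Kane and Ren 2023; Tiegel 2023; both building on Bruna et al. 2021). We borrow from Diakonikolas, Kane and Ren the observation that a kink has inverse-quadratic correlation with a rapid oscillation. Two further obstacles arise here. The outcomes reveal a good estimate of the direction we need to hide, and the covariates need not be Gaussian or even continuous. We handle the first with a Gaussian rotation related to the cloning of Brennan et al. (2018). We handle the second with an exact randomized rounding, in the spirit of modulus switching (Brakerski et al. 2013).

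Section 2 constructs the intervals and states the main theorem. Section 3 treats the case of no second-stage effect, and Section 4 discusses limitations. Proofs are in the Supplement.

## 2 Two stages with many tailoring variables

We observe $n$ independent copies of $(A_1,H,A_2,Y)$. Each treatment is uniform on $\{-1,1\}$, and $A_2$ is independent of $(A_1,H)$. The vector $H\in\mathbb R^p$ holds the tailoring variables for the second decision and may include a constant and $A_1$. The outcome is $Y$.

Let $\mathcal P$ be the class of such laws for which, for some $\beta\in\mathbb R^p$,
$$
E(A_2Y\mid A_1,H)=H^\top\beta,\qquad \operatorname{Var}(A_2Y\mid A_1,H)\le2,\qquad EY^2\le M,
$$
where $M$ is known. The second-stage Q-function is then $E(Y\mid A_1,H)+A_2H^\top\beta$. Maximizing over $A_2$ gives
$$
Q_1(a_1)=E\big(Y+|H^\top\beta|\ \big|\ A_1=a_1\big)=\beta^*_{1,0}+\beta^*_{1,1}a_1 .
$$
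Both first-stage coefficients have the form
$$
\theta(P)=E\big[W(Y+|H^\top\beta|)\big],
$$
with $W=1$ for the intercept and $W=A_1$ for the treatment effect.

Fix $\alpha\in(0,1/2)$. An interval is *honest* if it covers $\theta(P)$ with probability at least $1-\alpha$ for every $P\in\mathcal P$. A sequence of procedures is *fast* if it is computed by randomized circuits of size polynomial in $n$ and $p$. This includes every randomized polynomial-time algorithm.

We construct two intervals. Like Robins (2004) and Berger and Boos (1994), we use a preliminary confidence set. Like Laber et al., we take the supremum only over the nonsmooth term. Put $\alpha_0=\alpha/4$ and $\operatorname{sgn}(0)=0$, and define
$$
\psi(t,x)=|t+x|-|t|-x\operatorname{sgn}(t).
$$

1. Form three folds of size $N=\lfloor n/3\rfloor$. On folds $j=1,2$, with design matrices $X_j$, regress $A_2Y$ on $H$ to obtain $b_j$. Set $v=2/\min_j\lambda_{\min}(X_j^\top X_j)$. If $v=\infty$, report $[-2\sqrt M,2\sqrt M]$.

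2. Consider two balls, with centers and radii
$$
(b,R)=\big(b_1,\sqrt{pv/\alpha_0}\big)\quad\text{and}\quad (b,R)=\Big(0,\sqrt{2|b_1^\top b_2|+4v\sqrt p/\alpha_0}\Big).
$$

3. Let $\mathbb P$ denote the average over the third fold. For each ball, put $t=H^\top b$, $\ell=\mathbb P[W\operatorname{sgn}(t)H]$ and $\zeta=R/\max(R,|t|)$. Define
$$
S=\sup_{\|\Delta\|\le R}\big|\mathbb P[W\psi(t,H^\top\Delta)]\big|,\qquad
\bar S=R\big\{\lambda_{\max}(\mathbb P[\zeta HH^\top])+\mathbb P\zeta\big\}.
$$

4. For each ball, form the interval
$$
\mathbb P[WY]+\ell^\top b_2\ \pm\ \Big\{2\sqrt{M/(N\alpha_0)}+\|\ell\|\sqrt{v/\alpha_0}+S\Big\}. \tag{1}
$$

The *exhaustive interval* $I_{\rm ex}$ is the intersection of these two intervals with $[-2\sqrt M,2\sqrt M]$. The *spectral interval* $I_{\rm sp}$ is defined in the same way with $\bar S$ in place of $S$.

The spectral interval is fast. However, $\bar S$ ignores $W$, so it gives up any cancellation between the two first-stage arms.

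**Theorem 2.1 (Validity).** *Both $I_{\rm ex}$ and $I_{\rm sp}$ are honest for every $n\ge3$ and every $p$.*

We measure length at simple reference laws. Given a design $D$, meaning a law of $(A_1,H)$, let $P_{\beta,h}$ be the law with this design and
$$
Y=hW+A_2(H^\top\beta+\xi),\qquad \xi\sim N(0,1)\text{ independent of }(A_1,H,A_2).
$$
Write $P_\beta=P_{\beta,0}$ and $\delta=\sqrt{p/n}$. The length of an interval near a given $\beta_0$ is
$$
\mathcal L(I)=\sup_{\|\beta-\beta_0\|\le\delta}E_{P_\beta}|I| .
$$
Near-ties at the second stage are measured by
$$
\tau=D(|H^\top\beta_0|\le\delta),\qquad \bar\tau=\sup_{y\ge1}y^{-1}D(|H^\top\beta_0|\le y\delta).
$$

Limits are taken as $p\to\infty$, with $n$, $D$ and $\beta_0$ depending on $p$. The following assumptions involve a fixed constant $K\ge2$.

**(A1)** $p/n\to0$, $n\le p^K$, $\|\beta_0\|\le1$, and $M\ge10K^2$ is fixed.

**(A2)** For every unit vector $x$, $E\exp\{(x^\top H)^2/K^2\}\le2$ and $E(x^\top H)^2\ge K^{-2}$.

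**(A3)** The coordinates $H^1,\dots,H^p$ can be generated in order by fast conditional samplers, after drawing $A_1$ and possibly a latent variable $U$. For $j\le d=\lceil p/K\rceil$, almost surely,
$$
\sup_{x\in\mathbb R}P\big(|H^j-x|\le1/K\ \big|\ A_1,U,H^1,\dots,H^{j-1}\big)\le1-1/K .
$$

**(A4)** For large $m$ there are moduli $2m<q\le m^K$ and symmetric laws $\chi$ on $\mathbb Z_q$, with $E_\chi\cos(2\pi e/q)\ge1/2$, such that the following holds. Draw $s$ uniformly from $\{0,1\}^m$. Consider independent pairs $(a,\,a^\top s+e\bmod q)$, with $a$ uniform on $\mathbb Z_q^m$ and $e\sim\chi$. Circuits of size polynomial in $m$ distinguish these pairs from uniform pairs only with advantage $o(1)$.

Assumption (A3) says that a fixed fraction of the covariates cannot be predicted from those before them. Independent random signs satisfy (A2) and (A3). So do centered Gaussian vectors whose covariance eigenvalues are bounded above and below.

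Assumption (A4) is learning with errors (LWE) with a binary secret. It follows from the standard polynomial-modulus LWE assumption against circuits (Regev 2009), by the reductions of Brakerski et al. (2013) or Micciancio (2018). It is used only for lower bounds.

**Theorem 2.2 (Length).** *Assume (A1)–(A2). Then*
$$
\mathcal L(I_{\rm sp})\le C\big(n^{-1/2}+\delta\bar\tau\log^3n\big).
$$
*If in addition $W=A_1$ is independent of $H$ under $D$, then*
$$
\mathcal L(I_{\rm ex})\le C\big(n^{-1/2}+\delta^2\sqrt{\bar\tau}\,\log^2n\big).
$$

The exhaustive interval does not assume this independence. It verifies the resulting cancellation from the data. Our main result shows that no fast method can do the same.

**Theorem 2.3 (Computational lower bound).** *Assume (A1)–(A4), and let $W$ be $1$ or $A_1$. For every $\epsilon>0$, every fast honest interval satisfies, for all large $p$,*
$$
\mathcal L(I)\ge c\big(n^{-1/2}+p^{-\epsilon}\delta\tau\big),
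$$
*where $c>0$ depends only on $\alpha$. If (A4) holds for circuits of size $\exp(m^{c'})$ for some $c'>0$, then $p^{-\epsilon}$ can be replaced by a negative power of $\log n$.*

Combining the two theorems gives the optimal rate and the size of the gap.

**Corollary 2.4.** *Assume (A1)–(A4) and the margin condition $\bar\tau=O(\tau)$. Then $I_{\rm sp}$ is optimal among fast honest intervals up to a factor $p^{o(1)}$. Suppose also that $\tau$ is bounded away from zero, $n\ge p^2$, and $W=A_1$ is independent of $H$. Then every fast honest interval satisfies*
$$
\mathcal L(I)\ge p^{1/2-o(1)}\,\mathcal L(I_{\rm ex}).
$$

The margin condition holds with $\tau\asymp1$ when a fixed fraction of patients has $H^\top\beta_0=0$. It holds with $\tau\asymp\delta$ when $H^\top\beta_0$ has a bounded density that is bounded below near zero. These cases give the last two rows of the table.

**Remark 2.5.** The proof needs coverage only at laws with normal errors, a correct linear model, and a design whose density relative to $D$ is uniformly $1+o(1)$. Restricting $\mathcal P$ by moment, eigenvalue or margin bounds that the reference laws satisfy with slack therefore does not help. The lower bound also allows the procedure to depend on $D$ and $\beta_0$.

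## 3 No effect of the second treatment

The conjecture of Laber et al. concerns the single point $\beta=0$. There the exponent is $1/4$, which reflects the detection radius $p^{1/4}/\sqrt n$ for a regression vector (Ingster et al. 2010).

**Theorem 3.1.** *Assume (A1)–(A4) and fix $\epsilon\in(0,1/4)$.*

1. *For either coefficient, $E_{P_0}|I_{\rm sp}|\le Cp^{1/4}/\sqrt n$. Every fast honest interval has $E_{P_0}|I|\ge p^{1/4-\epsilon}/\sqrt n$ for all large $p$.*

2. *If $W=A_1$ is independent of $H$, then $E_{P_0}|I_{\rm ex}|\le C(n^{-1/2}+p^{3/4}n^{-1}\log n)$.*

3. *Suppose that $W=A_1$ is independent of $H$ and $n\ge p^{3/2}$. Put $h=p^{1/4-\epsilon}/\sqrt n$. Every fast test of $\theta\le0$ with level $\alpha$ over $\mathcal P$ has power at most $\alpha+o(1)$ at $P_{0,h}$. The level-$\alpha$ test that rejects when $I_{\rm ex}\subset(0,\infty)$ has power tending to one.*

In part 3 the outcome is simply $hA_1$ plus normal noise, and the two initial treatments differ by a diverging number of standard errors. The data contain conclusive evidence about which is better, but no valid polynomial-time test can use it.

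## 4 Discussion

The nonsmooth terms from the two first-stage arms may cancel. An honest interval can exploit this only by verifying the cancellation at all plausible second-stage coefficients, and that verification is computationally hard. Random search, convex relaxation, resampling and bias correction are all subject to Theorem 2.3.

The lower bounds are conditional on (A4) and asymptotic in $p$. They do not conflict with the fixed-dimensional theory of Laber et al., and they do not settle a fixed-dimensional reading of the conjecture. Our intervals require a correct linear model for the second-stage contrast, and their constants are not tuned for practice. We have not determined the polynomial-time rate when $\tau\ll\bar\tau$, or the unrestricted rate for general designs.

# Supplement: Proofs

Write $L=\log n$. Constants $c,C>0$ depend only on $K$, $M$ and $\alpha$. A quantity is *negligible* if it is $o(n^{-j})$ for every $j$. Under (A1), both $e^{-c\sqrt p}$ and $e^{-cL^2}$ are negligible.

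## S.1 Validity and length of the intervals

**Proof of Theorem 2.1.** Since $E(H^\top\beta)^2\le EY^2\le M$, the variable $W(Y+|H^\top\beta|)$ has second moment at most $4M$. Hence $|\theta|\le2\sqrt M$. By Chebyshev's inequality, its third-fold average is within $2\sqrt{M/(N\alpha_0)}$ of $\theta$, except with probability $\alpha_0$.

Condition on all the pairs $(A_1,H)$ and suppose $v<\infty$. Then $b_1$ and $b_2$ are independent, with mean $\beta$ and covariance at most $vI$. Markov's inequality shows that the first ball misses $\beta$ with probability at most $\alpha_0$.

The product $b_1^\top b_2$ has mean $\|\beta\|^2$ and variance at most $2v\|\beta\|^2+pv^2$. Except with probability $\alpha_0$, therefore,
$$
\|\beta\|^2\le b_1^\top b_2+\|\beta\|\sqrt{2v/\alpha_0}+v\sqrt{p/\alpha_0}
\le|b_1^\top b_2|+\tfrac12\|\beta\|^2+2v\sqrt p/\alpha_0 ,
$$
and the second ball contains $\beta$.

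For the first ball, conditioning also on $b_1$ gives $|\ell^\top(b_2-\beta)|\le\|\ell\|\sqrt{v/\alpha_0}$ except with probability $\alpha_0$. For the second ball, $\ell=0$. For either ball,
$$
\mathbb P[W(Y+|H^\top\beta|)]=\mathbb P[WY]+\ell^\top b_2+\ell^\top(\beta-b_2)+\mathbb P\big[W\psi\{t,H^\top(\beta-b)\}\big].
$$
A union bound over the four exceptional events shows that $I_{\rm ex}$ is honest.

Finally, $0\le\psi(t,x)\le2(|x|-|t|)_+$. The right side is at most $x^2/R+R$, and it is also at most $x^2/(2|t|)$ when $t\neq0$. Thus $\psi(t,x)\le\zeta(x^2/R+R)$. This gives $S\le\bar S$, so $I_{\rm ex}\subset I_{\rm sp}$. ∎

**Lemma S.1.** *Let $H_1,\dots,H_N$ be independent, with $N\le n$ and $E\exp\{(x^\top H_i)^2/K^2\}\le4$ for all unit $x$. Except with negligible probability, for all unit $x$ and all index sets $\mathcal T$,*
$$
\sum_{i\in\mathcal T}(x^\top H_i)^2\le C(p+|\mathcal T|L),\qquad \sum_{i\le N}(x^\top H_i)^2\le C(p+N).
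$$

*Proof.* For fixed $x$ and $\mathcal T$, the sum exceeds $K^2y$ with probability at most $4^{|\mathcal T|}e^{-y}$. The supremum over $x$ is at most twice the maximum over a $1/4$-net of size $9^p$. There are at most $n^j$ sets of size $j$. Apply union bounds with $y=4p+3|\mathcal T|L$ for the first claim and $y=4p+2N$ for the second. ∎

**Proof of Theorem 2.2.** It suffices to bound (1) for the first ball. Under (A2),
$$
\|N^{-1}X_j^\top X_j-EHH^\top\|\le C\sqrt{p/N}
$$
with probability at least $1-2e^{-p}$ (Vershynin 2012, Theorem 5.39 and Remark 5.40). Given the design, $b_1-\beta$ is Gaussian with covariance at most $vI$.

Outside a negligible event we therefore have $v\asymp1/n$, $R\asymp\delta$ and $\|b_1-\beta_0\|\le C\delta$, and Lemma S.1 holds on the third fold. That event can be ignored because lengths are bounded. Off it, $\|\ell\|\le C$, so the first two terms of the half-width are $O(n^{-1/2})$.

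We next bound the weights $\zeta$. Markov's inequality gives $D(|H^\top\beta_0|\le2K)\ge3/4$, so $\bar\tau\ge c\delta$. Given the first two folds, $|H^\top(b_1-\beta_0)|\le C\delta\sqrt L$ except with probability $1/n$. When this holds,
$$
\zeta\le C\sqrt L\,\min(1,\delta/|H^\top\beta_0|).
$$
Moreover,
$$
E\min(1,\delta/|H^\top\beta_0|)\le n^{-1}+\int_{1/n}^1D(|H^\top\beta_0|\le\delta/y)\,dy\le n^{-1}+\bar\tau L .
$$
Hence $E\,\mathbb P\zeta\le C\bar\tau L^{3/2}$.

Apply Lemma S.1 to the sets $\{i:\zeta_i>y\}$ and integrate over $y\in(0,1)$. This gives
$$
\lambda_{\max}(\mathbb P[\zeta HH^\top])\le C(\delta^2+L\,\mathbb P\zeta),
$$
which proves the first claim.

For the second claim, fix $\|\Delta\|\le R$ and put $x_i=H_i^\top\Delta$. We have $\psi(t_i,x_i)\le2|x_i|$, and $\psi(t_i,x_i)=0$ unless $|x_i|>|t_i|$. Each index with a nonzero term thus satisfies one of two conditions, where $C_1$ is a large constant.

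- $|t_i|\le C_1R\sqrt L$. There are at most $C_1\sqrt L\,N\,\mathbb P\zeta$ such indices.
- $|x_i|>C_1R\sqrt L$. By Lemma S.1, there are at most $p/L$ such indices.

A further use of the lemma gives, uniformly in $\Delta$,
$$
\sum_i\psi(t_i,x_i)^2\le V^2:=CR^2\big(p+L^{3/2}N\,\mathbb P\zeta\big).
$$
Given the first two folds and the $H_i$, the $W_i$ are independent uniform signs. Take an $R/n$-net of the ball with at most $(3n)^p$ points. Since $\psi$ is 2-Lipschitz in $x$, the sub-Gaussian maximal inequality bounds the conditional mean of $S$ by
$$
CV\sqrt{pL}/n+CR/n. \tag{2}
$$
By Jensen's inequality, the expectation of (2) is at most $C\delta^2\sqrt{\bar\tau}L^2+C/n$. ∎

## S.2 Two families of laws

Assume (A1)–(A3), and let $q$ and $\chi$ be as in (A4). Fix a radius $0<\rho\le\delta$ and an integer $m\le\sqrt p$ with $m\to\infty$. For a small constant $c_0\le1/2$, put
$$
\kappa=c_0\rho/\sqrt p,\qquad \Omega=\sqrt m\,L,\qquad \omega=\Omega/\rho .
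$$
Define
$$
\Lambda(H)=\Big(1-\frac{|H^\top\beta_0|}{2\rho}\Big)_+,\qquad
f_\beta=W\Lambda(H)\cos(\omega H^\top\beta),\qquad \mu_\beta(a_1)=E_D(f_\beta\mid A_1=a_1).
$$

For $\eta\in[1/(4\Omega),1/\Omega]$, let $\tilde P_{\beta,\eta}$ have density
$$
\frac{1+\eta f_\beta}{1+\eta\mu_\beta(A_1)}
$$
relative to $P_\beta$. Only the law of $H$ given $A_1$ changes, and the density is uniformly $1+O(1/\Omega)$.

Draw $\beta\sim N(\beta_0,2\kappa^2I)$. With probability tending to one, $\|\beta-\beta_0\|\le\rho$, and then $P_\beta$ and $\tilde P_{\beta,\eta}$ both belong to $\mathcal P$. This section shows that their targets differ. Section S.3 shows that fast procedures cannot distinguish them.

**Lemma S.2.** *Let $B$ be a block of $k$ consecutive indices in $\{1,\dots,d\}$. Condition on $A_1$, $U$ and the coordinates before $B$. For every $x\in\mathbb R^k$, the subvector $H^B$ satisfies $\|H^B-x\|^2>k/(2K^3)$, except with probability $e^{-k/(8K)}$.*

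*Proof.* By (A3), the number of $j\in B$ with $|H^j-x^j|>1/K$ stochastically dominates a Binomial$(k,1/K)$ variable. Apply the Chernoff bound at half its mean. ∎

**Proposition S.3 (Separation).** *There is a nonrandom $\theta_0$ such that, under this prior and uniformly in $\eta$,*
$$
\theta(P_\beta)=\theta_0+O_P(n^{-1/2}),\qquad
\theta(\tilde P_{\beta,\eta})\le\theta_0-\gamma+O_P(n^{-1/2}),
$$
*where $\gamma=c\,\rho\,D(|H^\top\beta_0|\le\rho)/\Omega^3$.*

*Proof.* Under both laws $E(WY)=0$. Put $T=H^\top\beta$ and
$$
G(\beta)=E_D[W|T|],\qquad J(\beta)=E_D[\Lambda(H)|T|\cos\omega T].
$$
Then $\theta(P_\beta)=G(\beta)$. Since $W^2=1$,
$$
\theta(\tilde P_{\beta,\eta})=G(\beta)+\eta J(\beta)+O\big(\|\beta\|\max_{a_1}|\mu_\beta(a_1)|\big). \tag{3}
$$

*The remainder.* Let $H,H'$ be independent draws given $A_1=a_1$. The product formula for cosines gives
$$
E_\beta\,\mu_\beta(a_1)^2\le\tfrac12E\Big[e^{-\omega^2\kappa^2\|H-H'\|^2}+e^{-\omega^2\kappa^2\|H+H'\|^2}\Big].
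$$
Lemma S.2 with $k=d$ bounds this by $e^{-c\Omega^2}+e^{-cp}$. By Cauchy–Schwarz, the remainder in (3) has negligible expected absolute value.

*The fluctuations.* The function $G$ is $K$-Lipschitz. Also $|H^\top\beta_0|\le2\rho$ wherever $\Lambda>0$, so almost everywhere
$$
\|\nabla J(\beta)\|\le\sup_{\|x\|=1}E_D\big[\Lambda\,|x^\top H|(1+\omega|T|)\big]
\le K\big(1+2\Omega+K\omega\|\beta-\beta_0\|\big).
$$
The Gaussian Poincaré inequality gives $\operatorname{Var}G\le C\kappa^2$ and $\operatorname{Var}J\le C\kappa^2\Omega^2$. Since $\kappa\le n^{-1/2}$ and $\eta\le1/\Omega$, both $G$ and $\eta J$ are within $O_P(n^{-1/2})$ of their means. Set $\theta_0=E_\beta G$.

*The mean of $J$.* Lemmas S.1 and S.2 give $cp\le\|H\|^2\le Cp$ outside a negligible event. That event contributes negligibly to $E_\beta J$, by Cauchy–Schwarz.

Fix an $H$ satisfying these bounds with $\Lambda(H)>0$. Under the prior, $T/\rho$ is normal with mean in $[-2,2]$ and variance in $[c,C]$. Let $\phi$ be its density and put $r(x)=x\{\phi(x)+\phi(-x)\}$. Three integrations by parts give
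$$
E_\beta\big[|T|\cos\omega T\big]=\rho\int_0^\infty r(x)\cos(\Omega x)\,dx
=-\frac{2\rho\,\phi(0)}{\Omega^2}+\frac{\rho}{\Omega^3}\int_0^\infty r'''(x)\sin(\Omega x)\,dx .
$$
Uniformly in such $H$, we have $\phi(0)\ge c$ and $\int|r'''|\le C$. The display is therefore at most $-c\rho/\Omega^2$ for large $p$.

Since $\Lambda\ge1/2$ when $|H^\top\beta_0|\le\rho$, we obtain
$$
E_\beta J\le-c\rho\,D(|H^\top\beta_0|\le\rho)/\Omega^2
$$
up to a negligible term. Substituting in (3) and using $\eta\ge1/(4\Omega)$ completes the proof. ∎

## S.3 The reduction

We first show that the outcomes can be generated from a noisy copy of $\beta$.

**Lemma S.4.** *Let $c_0$ be sufficiently small and $\sigma^2\le2c_0^2/n$. Suppose that, given $(\beta,\eta)$, the pairs $(A_{1i},H_i)$, $i\le n$, are i.i.d. from a design with density at most 2 relative to $D$. Suppose that $Z-\beta\sim N(0,\sigma^2I)$ is independent of $(\beta,\eta)$ and of these pairs. From $Z$ and the pairs, a fast procedure generates trajectories with $Y=A_2(H^\top\beta+\xi)$ and independent standard normal errors, up to negligible total variation.*

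*Proof.* Let $X$ have rows $H_i^\top$. By Lemma S.1, $\sigma^2\|X\|^2\le1/2$ outside a negligible event, once $c_0$ is small. Draw the $A_{2i}$ independently, and define the outcomes by
$$
(A_{2i}Y_i)_{i\le n}=XZ+(I-\sigma^2XX^\top)^{1/2}\xi',\qquad \xi'\sim N(0,I_n).
$$
Given $(\beta,\eta)$, the pairs and the $A_{2i}$, this vector is $N(X\beta,I_n)$. ∎

**Proposition S.5 (Reduction).** *There is a fast procedure that turns $n^2$ pairs $(a,z)\in\mathbb Z_q^m\times\mathbb Z_q$ into $n$ trajectories. Up to negligible total variation:*

- *uniform pairs yield the prior mixture of $P_\beta^n$;*
- *LWE pairs yield the prior mixture of $\tilde P_{\beta,\eta}^n$, for a random $\eta\in[1/(4\Omega),1/\Omega]$.*

*Proof.*

*Step 1: placing the secret in $\beta$.* Take consecutive blocks $B_1,\dots,B_m$ of length $k=\lfloor d/m\rfloor$, starting at the first coordinate. The procedure draws independent $u,g\sim N(0,I_p)$. Let $g_j$ agree with $g$ on $B_j$ and vanish elsewhere.

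Let $s$ be the LWE secret. When the input is uniform, let $s$ be an independent uniform binary vector. Define
$$
w=-g+2\sum_{j\le m}s_jg_j,\qquad \beta=\beta_0+\kappa(u+w),\qquad Z=\beta_0+2\kappa u .
$$
The procedure knows $Z$ but not $\beta$.

Given $s$, the vector $w$ is $g$ with some signs changed, so $u$ and $w$ are independent standard normal vectors. Hence $u+w$, $u-w$ and $s$ are independent. It follows that $\beta$ has the required prior, and
$$
Z-\beta=\kappa(u-w)\sim N(0,2\kappa^2I)\quad\text{is independent of }(\beta,s). \tag{4}
$$
Moreover,
$$
\omega H^\top\beta=\vartheta_0+\sum_{j\le m}s_j\vartheta_j,\qquad
\vartheta_0=\omega H^\top\{\beta_0+\kappa(u-g)\},\quad \vartheta_j=2\omega\kappa\,g_j^\top H. \tag{5}
$$
The procedure can compute all these phases from $H$. For $j\ge1$, the phase $\vartheta_j$ involves only block $j$.

*Step 2: an exact rounding of the phases.* The Fejér kernel
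$$
F(x)=\sum_{|l|\le q-2}\Big(1-\frac{|l|}{q-1}\Big)e^{ilx}
$$
satisfies $0\le F\le q$. Put $\lambda=1-1/(q-1)$. Orthogonality of the characters of $\mathbb Z_q$ gives, for every real $\vartheta$,
$$
\frac1q\sum_{y\in\mathbb Z_q}F(\vartheta-2\pi y/q)=1,\qquad
\frac1q\sum_{y\in\mathbb Z_q}F(\vartheta-2\pi y/q)\,e^{2\pi iy/q}=\lambda e^{i\vartheta}. \tag{6}
$$

Given $A_1$ and $g$, define the *ideal law* of $(U,H,a)$ as follows. Draw $(U,H)$ from the design. Then draw $a_1,\dots,a_m$ independently, with probabilities $F(\vartheta_j-2\pi a_j/q)/q$.

*Step 3: generating covariates from a uniform $a$.* Given $A_1$ and an input vector $a$, the procedure draws $U$ and then the blocks in order. It proposes block $j$ from its conditional law given the past, and accepts with probability $F(\vartheta_j-2\pi a_j/q)/q$. At most $qn$ proposals are allowed per block. The remaining coordinates are drawn from their conditional law. Call the result a *candidate*.

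We compare this with the ideal law. Under that law, given the past, $a_j$ equals $y$ with probability $F_j(y)/q$, where
$$
F_j(y)=E\{F(\vartheta_j-2\pi y/q)\mid\text{past}\}.
$$
Given $a_j$ as well, block $j$ has exactly the law targeted by the rejection step. Apart from the cap on proposals, the two constructions therefore differ only in the conditional laws of the $a_j$. The discrepancy satisfies
$$
\max_y|F_j(y)-1|\le\varepsilon_j:=\sum_{0<|l|<q}\big|E(e^{il\vartheta_j}\mid\text{past})\big| .
$$

Under the ideal law, $(U,H)$ is independent of $g$. Let $H^{B_j}$ and $\check H^{B_j}$ be conditionally independent copies of block $j$ given the past. For $l\ne0$,
$$
E_g\big|E(e^{il\vartheta_j}\mid\text{past})\big|^2
=E\Big(e^{-2l^2\omega^2\kappa^2\|H^{B_j}-\check H^{B_j}\|^2}\ \Big|\ \text{past}\Big)
\le e^{-cL^2}+e^{-c\sqrt p}.
$$
The inequality uses Lemma S.2, with $\omega^2\kappa^2k\ge c\Omega^2/m=cL^2$ and $k\ge c\sqrt p$. Thus $E\varepsilon_j$ is negligible.

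When $\varepsilon_j\le1/2$, each proposal is accepted with probability at least $1/(2q)$, so all $qn$ proposals fail with probability at most $e^{-n/2}$. Couple the two constructions block by block. They agree for all $n^2$ candidates except with negligible probability. Since $z$ is generated from $(a,s)$ in the same way in both, we may use the ideal law from now on.

*Step 4: tilting the design.* For each patient, draw $A_1$ and generate $n$ candidates, each from a fresh input pair $(a,z)$. Mark each candidate with probability
$$
\tfrac12\big\{1+\Omega^{-1}W\Lambda(H)\cos(\vartheta_0+2\pi z/q)\big\},
$$
and keep the first marked one. This probability is at least $1/4$, so the chance that some patient has no marked candidate is negligible.

If $z$ is uniform, the marking probability given $H$ is $1/2$. The kept covariates then follow $D$.

If $z=a^\top s+e$, then (5) and (6) give
$$
E\big\{e^{i(\vartheta_0+2\pi z/q)}\ \big|\ A_1,H,u,g,s\big\}
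=E_\chi\cos(2\pi e/q)\;\lambda^{\sum_js_j}\;e^{i\omega H^\top\beta}.
$$
The marking probability given $H$ is thus $(1+\eta f_\beta)/2$, where
$$
\eta=\Omega^{-1}\lambda^{\sum_js_j}E_\chi\cos(2\pi e/q).
$$
Since $\lambda^m\ge1-m/(q-1)\ge1/2$, we have $\eta\in[1/(4\Omega),1/\Omega]$. The kept covariates follow the design of $\tilde P_{\beta,\eta}$.

*Step 5: outcomes.* In both cases, the law of the kept pairs given $(u,g,s)$ depends only on $(\beta,\eta)$, and $\eta$ is a function of $s$. This is where the exactness of (6) is needed. By (4), $Z-\beta$ is independent of $(\beta,\eta)$ and the kept pairs jointly. Lemma S.4 with $\sigma^2=2\kappa^2$ supplies the outcomes. ∎

## S.4 Proofs of Theorems 2.3 and 3.1

**Proof of Theorem 2.3.** The laws $P_{\beta_0,0}$ and $P_{\beta_0,h}$ have targets differing by $h$. By Pinsker's inequality, their $n$-fold products are within total variation $\sqrt n\,h/2$. Take $h=(1-2\alpha)/\sqrt n$. Under $P_{\beta_0}$, an honest interval then contains both targets with probability at least $(1-2\alpha)/2$. This gives $\mathcal L(I)\ge cn^{-1/2}$.

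It remains to treat those $p$ for which $p^{-\epsilon}\delta\tau\ge n^{-1/2}$. We may assume $\epsilon\le1$. Take $\rho=\delta$ and $m=\lceil p^{\epsilon/3}\rceil$. Then
$$
\gamma\ge c\,p^{-\epsilon/2}L^{-3}\delta\tau,
$$
so $\gamma/(p^{-\epsilon}\delta\tau)\to\infty$ and $\sqrt n\,\gamma\to\infty$.

The reduction followed by any fast procedure is a circuit of size polynomial in $m$. By (A4) and Proposition S.5, every event decided by a fast procedure has the same probability under the two mixtures, up to $o(1)$.

By honesty and Proposition S.3, the interval meets $(-\infty,\theta_0-2\gamma/3]$ with probability at least $1-\alpha-o(1)$ under the tilted mixture. This event is decided by a fast procedure, since the threshold can be built into the circuit. The same bound therefore holds under the mixture of the $P_\beta^n$.

Under that mixture, honesty also implies that $I$ meets $[\theta_0-\gamma/3,\infty)$ with probability at least $1-\alpha-o(1)$. Consequently,
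$$
P\big(|I|\ge\gamma/3,\ \|\beta-\beta_0\|\le\rho\big)\ge1-2\alpha-o(1). \tag{7}
$$
Hence $\mathcal L(I)\ge(1-2\alpha-o(1))\gamma/3$, which proves the first statement.

Under the stronger hardness assumption, take $m=\lceil L^{2/c'}\rceil$. Circuits of size polynomial in $n$ then have size at most $\exp(m^{c'})$. The same argument applies with $(\Omega^3L)^{-1}$ in place of $p^{-\epsilon}$. ∎

**Proof of Theorem 3.1.** *Upper bounds.* Work under $P_{0,h}$ with $|h|\le1$, and use the second ball. Given the design, $E|b_1^\top b_2|\le v\sqrt p$. Ignoring a negligible event as before, we obtain $ER\le Cp^{1/4}/\sqrt n$.

Here $t=0$ and $\zeta=1$, so Lemma S.1 gives $\bar S\le CR$. If $W=A_1$ is independent of $H$, then (2) applies with $V=CR\sqrt n$. It bounds the conditional mean of $S$ by $CR\delta\sqrt L$. These bounds prove the upper bounds in parts 1 and 2.

*Lower bound in part 1.* Take $\beta_0=0$, $\rho=p^{1/4}/(\sqrt n\,L)$ and $m=\lceil p^{\epsilon/3}\rceil$. Then $\sqrt n\,\gamma/p^{1/4-\epsilon}\to\infty$, and (7) holds.

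Apply Lemma S.4 with $\sigma^2=2c_0^2/n$. Up to negligible error, the same procedure produces $P_0^n$ from $Z\sim N(0,\sigma^2I)$ and the mixture of the $P_\beta^n$ from $Z\sim N(0,(\sigma^2+2\kappa^2)I)$. The Kullback–Leibler divergence of the second normal law from the first is at most
$$
\frac p4\Big(\frac{2\kappa^2}{\sigma^2}\Big)^2=\frac1{4L^4}\to0 .
$$
Thus $|I|\ge\gamma/3$ with probability at least $1-2\alpha-o(1)$ under $P_0^n$ itself.

*Part 3.* Keep the same $\beta_0$, $\rho$ and $m$. Independence of $A_1$ and $H$ gives $G\equiv0$, so $\theta_0=0$.

Add $hA_1$ to every outcome. This adds $h$ to every target, and the shifted laws lie in $\mathcal P$ with probability tending to one. Since $h=o(\gamma)$, the shifted tilted laws satisfy $\theta<0$ with probability tending to one. A level-$\alpha$ test therefore rejects with probability at most $\alpha+o(1)$ under their mixture. For a fast test, Proposition S.5, (A4) and the divergence bound above transfer this conclusion to $P_{0,h}^n$.

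On the other hand, $I_{\rm ex}$ is contained in the interval (1) for the second ball. Under $P_{0,h}$, that interval has center $h+O_P(n^{-1/2})$. When $n\ge p^{3/2}$, its half-width is $O_P(n^{-1/2}L)=o_P(h)$. Hence $I_{\rm ex}\subset(0,\infty)$ with probability tending to one. ∎

## S.5 Note on numerical precision

Circuits read polynomially many digits of each observation. A fast sampler in (A3), including the one for $U$, supplies any requested polynomial number of digits of a draw, with negligible probability of error.

Each acceptance or marking decision in the reduction compares a Lipschitz function with an independent uniform variable. The matrix in Lemma S.4 has eigenvalues in $[1/2,1]$, and the simulated outcomes have bounded conditional marginal densities. Computing with sufficiently many additional digits therefore changes the digits passed to the interval only with negligible probability.

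The spectral interval remains honest in finite precision if its endpoints are rounded outward and it reports $[-2\sqrt M,2\sqrt M]$ on exponentially large or ill-conditioned inputs. Such inputs have negligible probability under the reference laws.
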